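\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\X}{\mathsf X}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\tp}{\tilde\pi}
\newcommand{\bp}{\bar\pi}
\newcommand{\tR}{\tilde R}
\newcommand{\Ropt}{\tilde R_{\mathrm{opt}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dir}{\mathcal E}
\newcommand{\ls}{\lambda_\star}
\newcommand{\lp}{\lambda_{\mathrm{per}}}
\newcommand{\Hmom}{\textup{\textsf{(H$_{\mathrm{mom}}$)}}}
\newcommand{\Hctr}{\textup{\textsf{(H$_{\mathrm{ctr}}$)}}}
\DeclareMathOperator{\ind}{ind}
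\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Explicit and Exact Convergence Rates for the Importance Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Importance Markov chain corrects an instrumental Markov chain by repeating each state a random number of times. It is known to be geometrically ergodic, at an unspecified rate, under drift and minorization conditions or for independent proposals. We quantify this rate. We first give an explicit bound of optimal order which needs no small set, no reversibility and no bound on the importance weights. For a positive reversible instrumental kernel, we then determine the rate by a weighted Poincar\'e inequality, up to constants depending only on the law of the number of replicas. For a reversible kernel, bounded replication and an explicit condition on periodic modes, the same inequality gives the rate exactly. In that regime, the replication kernel of smallest variance also converges fastest.
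\end{abstract}

\section{Introduction}

A target distribution $\pi$ is often harder to explore than some instrumental distribution $\tp$, such as a tempered version of it. One may then run a $\tp$-invariant kernel $Q$ and correct the bias afterwards. Importance sampling does so with weights. The Importance Markov chain (IMC) of Andral, Douc, Marival and Robert \cite{ADMR} repeats each visited state $x$ a random number of times, with mean proportional to $\frac{\dd\pi}{\dd\tp}(x)$. Together with the number of remaining repetitions, the output is a Markov chain, whose kernel we denote by $P$.

The main theorem of \cite{ADMR} (Theorem 7 there) states that $P$ is geometrically ergodic under three conditions. The number of replicas has an exponential moment bounded uniformly in $x$, which forces the weights to be bounded. The superlevel sets of the acceptance probability are one-step small sets on which a single replica is possible. Finally, $Q$ has a geometric drift towards one of these sets. Recently, Bertholom, Douc and Roueff \cite[Theorem 2.11]{BDR} showed that an exponential moment of the weights is enough when the proposals are independent. Neither statement gives a value for the rate, or says how it depends on $Q$ and on the replication rule.

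More is known for continuous-time counterparts of the algorithm. Drift criteria for time-changed processes are given in \cite{BV}, and the spectral gap of the jump process with exponential holding times is studied in \cite{ZR,Zhou}. That process is reversible when $Q$ is. The kernel $P$ is in general not reversible, and it can be almost periodic, so these results do not determine its rate.

Our starting point is an operator renewal equation, a tool we borrow from \cite{Sarig,Gouezel}; see also \cite{FHL} for related operators under an $L^2$ spectral gap. Explicit rates in renewal theory were obtained in \cite{Bax,Bed}, and for towers over expanding maps in \cite{KKM}, through regeneration or coupling. We use an energy estimate instead. Our converse bounds extend to $P$ the principle that a reversible chain has the same rate in total variation and in $L^2$ \cite{RR,RT}.

After recalling the construction in Section~\ref{sec:imc}, we proceed in three steps.
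\begin{enumerate}[label=\arabic*.]
\item For a general kernel $Q$, Theorem~\ref{thm:explicit} gives convergence at the rate $s/(100A)$. Here $s$ comes from a weighted contraction inequality, and $A$ is an explicit aperiodicity constant of the number of replicas. We deduce the geometric ergodicity theorem of \cite{ADMR} with computable constants, and we extend that of \cite{BDR} to dependent proposals.
\item For a reversible kernel $Q$, we introduce a variational constant $\ls$. Theorem~\ref{thm:exact} shows that the rate never exceeds $32\ls$, gives a matching lower bound when $Q$ is positive, and gives a condition under which the rate equals $\ls$.
\item Two examples show that the order $s/A$ cannot be improved, and that the condition for equality holds for multimodal targets with slow transitions between modes.
\end{enumerate}

\section{Notations}

We write $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$, $\nu(f)=\int f\,\dd\nu$ and $d_{TV}(\nu,\nu')=\sup_{\mathsf B}|\nu(\mathsf B)-\nu'(\mathsf B)|$. A function is identified with the operator of multiplication by it. The complex variable $\omega$ is always written $\sigma+i\theta$. The constant $C$ may change from line to line.

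An operator $L$ is \emph{bounded below} if $\|v\|\le C\|Lv\|$ for all $v$. Among such operators, the invertible ones form an open and closed set. This gives the \emph{continuity principle}: a norm-continuous family of operators that are bounded below, indexed by a connected set, is invertible everywhere if it is invertible somewhere.

The \emph{index} $\ind q$ of a real quadratic form $q$ is the supremum of the dimensions of the subspaces on which $q$ is negative definite. For a continuous form, it can be computed on any dense subspace.

\section{The Importance Markov chain}\label{sec:imc}

\subsection{Formal definition}

Let $\pi\ll\tp$ be probability measures on a measurable space $\X$, let $\kappa>0$, and put $w=\kappa\frac{\dd\pi}{\dd\tp}$. Let $Q$ be a Markov kernel on $\X$ and $\tR$ a Markov kernel from $\X$ to $\NN_0$. The two basic assumptions of \cite{ADMR} are in force throughout.
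\begin{itemize}[leftmargin=18mm]
\item[\textsf{(H1)}] $\tp Q=\tp$.
\item[\textsf{(H2)}] $\sum_n n\tR(x,n)=w(x)$ for all $x\in\X$.
\end{itemize}
Put
\[
\rho(x)=1-\tR(x,0),\qquad G_\omega(x)=\sum_{n\ge0}\tR(x,n)e^{\omega n}.
\]
We denote by $\Ropt(x,\cdot)$ the law with mean $w(x)$ on $\{\lfloor w(x)\rfloor,\lfloor w(x)\rfloor+1\}$. It minimizes the asymptotic variance \cite{ADMR}.

The algorithm draws $\tilde X_k\sim Q(\tilde X_{k-1},\cdot)$ and $\tilde N_k\sim\tR(\tilde X_k,\cdot)$ for $k\ge1$, and outputs $\tilde N_k$ copies of $\tilde X_k$. We call a pair $(\tilde X_k,\tilde N_k)$ with $\tilde N_k\ge1$ a \emph{block}. On the space $\X\times\NN$ of blocks, define
\[
N(x,n)=n,\qquad \mu(\dd x\times\{n\})=\kappa^{-1}\tp(\dd x)\tR(x,n).
\]
Then $\mu(Nf)=\pi(f)$ for functions $f$ on $\X$, and in particular $\mu(N)=1$. The symbols $\|\cdot\|$ and $\langle u,v\rangle=\mu(u\overline v)$ refer to $L^2(\mu)$.

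Let $K(x,\cdot)$ be the possibly defective law of the first block when $\tilde X_0=x$. We regard $K$ as a kernel on blocks which ignores the second coordinate of its starting point. For bounded $v$, conditioning on the first step gives
\begin{equation}\label{eq:K}
Kv=Q\big(\hat v+(1-\rho)Kv\big),\qquad \hat v(x):=\sum_{n\ge1}\tR(x,n)v(x,n).
\end{equation}
Integrating against $\tp$, as in \cite[Proposition 1]{ADMR}, we get $\mu K=\mu$. Thus $K1=1$ $\mu$-a.e., and $K$ is a contraction of $L^2(\mu)$. Since $Kv=\sum_{k\ge0}(Q(1-\rho))^kQ\hat v$, it is self-adjoint when $Q$ is reversible.

The IMC kernel on $\X\times\NN_0$ is given by
\[
Ph(x,n)=h(x,n-1)\quad(n\ge1),\qquad Ph(x,0)=\int K(x,\dd x'\dd n')\,h(x',n'-1).
\]
We call the second coordinate the \emph{counter}. The probability measure $\bp(h)=\int\mu(\dd x\dd n)\sum_{k<n}h(x,k)$ is $P$-invariant and has first marginal $\pi$ \cite[Proposition 3]{ADMR}. We study the rate
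\[
r(P)=\sup\big\{r\ge0:\ d_{TV}(\xi P^t,\bp)=O(e^{-rt})\text{ for every law $\xi$ with $\dd\xi/\dd\bp$ bounded}\big\}.
\]
If $P$ is irreducible and aperiodic on a countably generated space, then $r(P)>0$ is equivalent to geometric ergodicity from $\bp$-almost every point \cite[Theorem 1, (i), (iv), (vi)]{GLR}.

\subsection{A renewal equation}

A \emph{test function} is a function $h$ on $\X\times\NN_0$ with $|h|\le1$ and $\bp(h)=0$. Define
\[
L(\omega)=I-e^{\omega N}K,\qquad J(\omega)=KL(\omega)^{-1},\qquad H_\omega(x,n)=\sum_{t=1}^ne^{\omega t}h(x,n-t).
\]
Note that $\mu(H_0)=\bp(h)=0$, and that $L(\omega)$ is invertible for $\sigma<0$.

\begin{lemma}\label{lem:renewal}
Let $0<\delta<\delta'$. Assume that $e^{\delta'N}K$ is bounded, and that $L(\omega)$ is bounded below for each $\omega\neq0$ with $0\le\sigma\le\delta$ and $|\theta|\le\pi$. Then $L(\omega)$ is invertible at these points. Assume moreover that, for every test function $h$, $\|J(\omega)H_\omega\|_{L^2(\pi)}$ is bounded near $\omega=0$ and is at most $C_0$ on the line $\sigma=\delta$, where $C_0\ge1$. Then every law $\xi=\sum_n\xi_n\otimes\delta_n$ with $\xi_n\ll\pi$ satisfies
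\begin{equation}\label{eq:conv}
d_{TV}(\xi P^t,\bp)\le C_0\,e^{-\delta t}\sum_{n\ge0}e^{\delta n}\Big\|\frac{\dd\xi_n}{\dd\pi}\Big\|_{L^2(\pi)},\qquad t\in\NN_0,
\end{equation}
and $r(P)\ge\delta$.
\end{lemma}

\begin{proof}
Invertibility follows from the continuity principle. Put $u_t=P^th(\cdot,0)$ and $U=\sum_{t\ge1}e^{\omega t}u_t$ for $\sigma<0$. Conditioning on the first block gives $U=K(e^{\omega N}U+H_\omega)$. Hence $v=e^{\omega N}U+H_\omega$ solves $L(\omega)v=H_\omega$, and $U=J(\omega)H_\omega$.

The operator $K$ is bounded from $L^2(\mu)$ to $L^2(\pi)$, and $e^{\delta'N}=e^{\delta'N}K1\in L^2(\mu)$. So $J(\omega)H_\omega$ is an $L^2(\pi)$-valued holomorphic function of $z=e^\omega$ on a neighbourhood of $\{|z|\le e^\delta\}\setminus\{1\}$. The singularity at $1$ is removable, and Cauchy's estimate gives $\|u_t\|_{L^2(\pi)}\le C_0e^{-\delta t}$. Now $P^th(\cdot,n)=u_{t-n}$ for $n<t$, while $|P^th|\le1\le C_0e^{-\delta(t-n)}$ for $n\ge t$. Taking $h=\one_{\mathsf B}-\bp(\mathsf B)$ proves \eqref{eq:conv}.

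Finally, $\bp_n\le\pi$, so $\|\dd\bp_n/\dd\pi\|_{L^2(\pi)}^2\le\bp_n(\X)=\mu(N>n)=O(e^{-2\delta'n})$. The series in \eqref{eq:conv} therefore converges when $\xi\le C\bp$.
\end{proof}

In the other direction, let $(Z_k)$ be a chain of blocks with kernel $K$, started from the finite measure $\mu$. For bounded real $H$, put
\[
b_t(H)=\sum_{k\ge0}\EE_\mu\big[H(Z_0)\,\one_{\{N(Z_1)+\dots+N(Z_k)=t\}}\,H(Z_{k+1})\big].
\]
We say that $N$ is \emph{aperiodic} if $\gcd\{n:\mu(N=n)>0\}=1$.

\begin{lemma}\label{lem:nec}
If $0<r<r(P)$, then $N$ is aperiodic, the $K$-invariant elements of $L^2(\mu)$ are constant, and there is $C<\infty$ such that, for all $t,j,H$,
\begin{equation}\label{eq:nec}
|b_t(H)-\mu(H)^2|\le Ce^{-rt}\|H\|_\infty^2,\qquad \mu(N\ge j)\le Ce^{-rj}.
\end{equation}
\end{lemma}

\begin{proof}
By the Banach--Steinhaus theorem,
\[
|\bp(gP^th)-\bp(g)\bp(h)|\le Ce^{-rt}\|g\|_\infty\|h\|_\infty .
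\]
The counter vanishes exactly at the ends of blocks, and $\bp_0=\kappa^{-1}\rho\tp$. So $g=\one_{\{n=0\}}\hat H/\rho$ and $h=\one_{\{n=0\}}KH$ give the first bound. For $g=\one_{\{n=t+1\}}$ and $h=\one_{\{n=0\}}$ we have $gP^th=0$, which gives the second. If $v$ is bounded and $Kv=v$, then $g(x,n)=h(x,n)=Kv(x)$ is $P$-invariant, hence constant. Truncations of invariant functions are invariant, so this extends to $L^2(\mu)$. Finally, if $d>1$ divided $N$ almost everywhere, the counter modulo $d$ would move deterministically, which excludes convergence.
\end{proof}

\section{Geometric ergodicity with an explicit rate}

\subsection{The bound}

For $s\in(0,1]$, consider the following assumptions.
\begin{itemize}[leftmargin=18mm]
\item[\Hmom] $\tp(G_s)\le1+2\kappa s$.
\item[\Hctr] For every bounded real $f$,
\[
\inf_{c\in\mathbb R}\tp\big((G_s-1)(Qf-c)^2\big)\le\tp(f^2)-\tp\big((Qf)^2\big).
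\]
\end{itemize}
As $s\downarrow0$, $(G_s-1)/s$ decreases to $w$. Both assumptions therefore persist when $s$ is decreased, and \Hmom\ holds for small $s$ as soon as $\tp(G_{s_0})<\infty$ for some $s_0>0$. For independent proposals, \Hctr\ always holds.

Periodicity is measured through $\psi(\omega)=\mu(1-e^{\omega N})$ by
\[
A(s)=\sup_{0<\theta\le\pi}\max\left\{\frac{\mu\big(|1-e^{i\theta N}|^2/N\big)}{|\psi(i\theta)|^2},\ \frac{\theta\wedge s}{|\psi(i\theta)|}\right\},
\]
with $A(s)=\infty$ if a denominator vanishes. This constant does not involve $Q$. It is nondecreasing in $s$, and $A(s)\ge1$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:A}
$A(s)<\infty$ if and only if $N$ is aperiodic. Moreover, $A(s)\le5\mu(N^2)^2/\mu(N=1)$.
\end{lemma}

\begin{proof}
The first numerator is at most $\theta^2\wedge2\re\psi(i\theta)$, and $\psi(i\theta)\sim-i\theta$ at $0$. Also, $\psi(i\theta)$ has no zero in $(0,\pi]$ exactly when $N$ is aperiodic. This proves the first claim. Let $m=\mu(N^2)\in[1,\infty)$. For $\theta\le1/m$, we have $|\psi(i\theta)|\ge\theta-m\theta^2/2\ge\theta/2$, so both ratios are at most $4$. For $\theta\ge1/m$, both are at most $2/\re\psi(i\theta)$, and $\re\psi(i\theta)\ge\mu(N=1)(1-\cos\theta)\ge0.45\,\mu(N=1)/m^2$.
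\end{proof}

\begin{lemma}\label{lem:energy}
Assume \Hmom, \Hctr\ and $A(s)<\infty$. Then the assumptions of Lemma~\ref{lem:renewal} hold with $\delta=s/(100A(s))$, $\delta'=s/2$ and $C_0=2/\delta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

Lemmas~\ref{lem:renewal} and~\ref{lem:energy} together prove our first main result.

\begin{theorem}\label{thm:explicit}
Assume that $N$ is aperiodic and that \Hmom\ and \Hctr\ hold for some $s\in(0,1]$. Put
\[
\delta=\frac{s}{100\,A(s)}.
\]
Then $r(P)\ge\delta$, and every law $\xi=\sum_n\xi_n\otimes\delta_n$ with $\xi_n\ll\pi$ satisfies
\[
d_{TV}(\xi P^t,\bp)\le\frac2\delta\,e^{-\delta t}\sum_{n\ge0}e^{\delta n}\Big\|\frac{\dd\xi_n}{\dd\pi}\Big\|_{L^2(\pi)},\qquad t\in\NN_0.
\]
\end{theorem}

\subsection{Application to kernels with a spectral gap}

\begin{corollary}\label{cor:gap}
Assume that $\Var_{\tp}(Qf)\le(1-\gamma)^2\Var_{\tp}(f)$ for all $f$, where $\gamma\in(0,1]$.
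\begin{enumerate}
\item If $\tp((G_{s_0}-1)(Qf-\tp f)^2)\le B\Var_{\tp}(f)$ for all bounded $f$, with $B\ge1$, then \Hctr\ holds for $s\le\gamma s_0/B$. One may take $B=\sup G_{s_0}$ when this is finite.
\item If $N\le M$, then \Hmom\ and \Hctr\ hold for $s=\gamma/(2M)$, so that $r(P)\ge\gamma/(200MA(s))$.
\item Assume that $Q$ is bounded from $L^2(\tp)$ to $L^q(\tp)$ for some $q>2$. Then $r(P)>0$ if and only if $N$ is aperiodic and $\tp(G_s)<\infty$ for some $s>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The right-hand side of \Hctr\ is at least $\gamma\Var_{\tp}(f)$, and $G_s-1\le(s/s_0)(G_{s_0}-1)$. This gives (i). For (ii), use $e^y-1\le2y$ on $[0,1]$ and take $s_0=1/M$, $B=2$. In (iii), necessity follows from Lemma~\ref{lem:nec}. For sufficiency, Jensen's inequality shows that $G_{s_0}\in L^{q/(q-2)}(\tp)$ for small $s_0$, so (i) applies by H\"older's inequality.
\end{proof}

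\begin{remark}
For $\Ropt$, the moment condition in (iii) says that $w$ has an exponential moment under $\tp$. This is the condition of \cite{BDR} for independent proposals. Part (iii) also covers dependent proposals, such as autoregressive kernels preserving a Gaussian measure in any dimension, which are hypercontractive \cite{Nelson}.
\end{remark}

\subsection{Application to kernels with a drift condition}

A non-reversible kernel may satisfy a drift condition without satisfying \Hctr. Theorem~\ref{thm:explicit} then applies to its regeneration tours, by the classical reduction of \cite{Num,Bax}. The next statement contains \cite[Theorem 7]{ADMR}, and its small set need not be a level set of $\rho$.

\begin{corollary}\label{cor:drift}
Let $V:\X\to[1,\infty)$ satisfy $QV\le\lambda V$ outside a set $\mathsf C$ and $QV\le b$ on $\mathsf C$, where $\lambda\in(0,1)$. Assume that $Q(x,\cdot)\ge\varepsilon\nu$ on $\mathsf C$, where $\varepsilon>0$ and $\nu$ is a probability measure with $\nu(\one_{\mathsf C}\tR(\cdot,1))>0$. Assume also that $\sup G_{s_0}<\infty$ for some $s_0>0$. Then there are constants $\delta,\zeta>0$, computable from these quantities, such that
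\[
d_{TV}\big(P^t((x,n),\cdot),\bp\big)\le\zeta\,e^{-\delta(t-n)}V(x)\qquad\text{for all }x,n,t.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\section{The exact rate for reversible kernels}

\subsection{A variational formula}

In this section $Q$ is $\tp$-reversible, with Dirichlet form $\Dir(f)=\tp(f(f-Qf))$. It is \emph{positive} if $\tp(fQf)\ge0$ for all real $f$. Independent, lazy and random-scan Gibbs kernels are positive. Consider the inequality
\begin{equation}\label{eq:PI}
\inf_{c\in\mathbb R}\tp\Big(\big(1-G_s^{-1}\big)(f-c)^2\Big)\le\Dir(f)\qquad\text{for all bounded real }f,
\end{equation}
where $1/\infty=0$. It becomes stronger as $s$ increases. Define
\[
\ls=\sup\{s\ge0:\ \eqref{eq:PI}\text{ holds}\}\in[0,\infty].
\]
When $\tR(x,\cdot)$ is supported in $\{0,\dots,M\}$ for all $x$, we also define
\[
a(x)=\max_{n\ge0}\big(\tR(x,n)\wedge\tR(x,n+1)\big),\qquad
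\lp=\inf_f\frac{\Dir(f)+M^{-2}\tp(af^2)}{2\tp(wf^2)},
\]
the infimum being over bounded real $f$ with $\tp(wf^2)>0$. The constant $\lp$ will control the oscillating modes of $P$. Note that $a\le w\wedge\frac12$. For $\Ropt$, $a(x)$ is the distance from $w(x)$ to the nearest integer.

The three following lemmas are proved in Appendices~\ref{app:index}--\ref{app:upper}. The first one transfers \eqref{eq:PI} to the chain of blocks.

\begin{lemma}\label{lem:index}
Let $s>0$ satisfy $\tp(G_s)<\infty$. Then \eqref{eq:PI} holds if and only if the form $q_s(v)=\langle(e^{-sN}-K)v,v\rangle$ has index at most one. If $Q$ is positive, \eqref{eq:PI} implies the inequality in \Hctr.
\end{lemma}

The second one says that geometric convergence prevents long blocks from following each other too often.

\begin{lemma}\label{lem:blocks}
If $0<s<r(P)/32$, then $e^{sN}Ke^{sN}$ is bounded on $L^2(\mu)$.
\end{lemma}

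The third one turns convergence in total variation into a functional inequality, with no loss in the rate.

\begin{lemma}\label{lem:upper}
If $0<s_0<r(P)$ and $e^{s_0N}Ke^{s_0N}$ is bounded, then $\ls\ge s_0$.
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $Q$ be reversible.
\begin{enumerate}
\item For every replication kernel, $r(P)\le32\ls$.
\item If $Q$ is positive and \Hmom\ holds for $s_0\in(0,1]$, then
\[
r(P)\ge\frac{\ls\wedge s_0}{100\,A(s_0)}.
\]
\item If the number of replicas is bounded by $M$, then $\ls\wedge\lp\le r(P)\le\ls$. In particular,
\[
r(P)=\ls\qquad\text{whenever }\ls\le\lp.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:blocks} and~\ref{lem:upper}. For (ii), Lemma~\ref{lem:index} gives \Hctr\ for every $0<s<\ls\wedge s_0$, and we apply Theorem~\ref{thm:explicit}. In (iii), the boundedness assumption of Lemma~\ref{lem:upper} is automatic, so $r(P)\le\ls$. The lower bound is proved in Appendix~\ref{app:lower}.
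\end{proof}

\begin{remark}
For positive $Q$, parts (i) and (ii) determine $r(P)\wedge1$ up to constants that depend only on the law of $N$, whether or not the weights are bounded. With Lemma~\ref{lem:nec}, they show that the assumptions of Theorem~\ref{thm:explicit} are then necessary for $r(P)>0$.
\end{remark}

\begin{remark}
Let $\gamma_w=\inf_f\Dir(f)/(\kappa\Var_\pi f)$ be the spectral gap of the jump process with generator $(Q-I)/w$, which serves as a proxy in \cite{ZR,Zhou}. If $N\le M$, then $se^{-sM}w\le1-G_s^{-1}\le se^{sM}w$. Hence $\ls=\gamma_w(1+O(M\gamma_w))$ as $M\gamma_w\to0$. When $r(P)=\ls$, the proxy is thus correct to first order.
\end{remark}

\subsection{The fastest replication kernel}

\begin{corollary}\label{cor:opt}
Fix a reversible $Q$ and a bounded $w$. The kernel $\Ropt$ maximizes $\ls$ under \textup{\textsf{(H2)}}. If $\ls\le\lp$ for $\Ropt$, then $\Ropt$ maximizes $r(P)$ among all such kernels with a bounded number of replicas.
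\end{corollary}

\begin{proof}
The piecewise linear interpolation of $n\mapsto e^{sn}$ is convex. By Jensen's inequality, $\Ropt$ minimizes $G_s(x)$ for all $s$ and $x$, so it maximizes $\ls$. Theorem~\ref{thm:exact}(iii) gives the second claim.
\end{proof}

\section{Examples}

\subsection{Toy example: sharpness on two states}

Let $\X=\{1,2\}$, $\tp=(p,1-p)$ with $0<p\le1/2$, and $Q(x,\cdot)=(1-\gamma)\delta_x+\gamma\tp$ with $\gamma\in(0,1]$. Take $w(x)=x$ and $\tR=\Ropt$, so that $x$ is repeated exactly $x$ times and $\kappa=2-p$. By Corollary~\ref{cor:gap}(ii), Theorem~\ref{thm:explicit} applies with $s=\gamma/4$. The choice $\theta=\pi$ and Lemma~\ref{lem:A} give $1/p\le A(s)\le40/p$.

For $z=-y$, a direct computation gives
\[
\det\big(I-Q\operatorname{diag}(z,z^2)\big)=(1+y)\big[(1-y)(1+(1-\gamma)y)+\gamma py\big].
\]
The bracket is positive at $y=1$ and nonpositive at $y=1/(1-\gamma p)$, so it has a root in between. If $u$ is a corresponding null vector, then $h(x,n)=z^nu(x)$ satisfies $Ph=z^{-1}h$. Therefore
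\[
r(P)\le-\log(1-\gamma p)\le2\gamma p\le320\,s/A(s).
\]
Since $\gamma$ and $p$ vary independently, the joint dependence on $s$ and $A$ in Theorem~\ref{thm:explicit} is optimal up to a universal constant. Here $Q$ is positive, $\ls\ge\gamma/2$ and $\lp=0$. So neither $A$ nor $\lp$ can be removed from Theorem~\ref{thm:exact}.

\subsection{Multimodal targets}

Let $Q$ be reversible, with at most $M$ replicas. Split $\X$ into finitely many regions $\X_i$ of positive $\pi$-measure, and let $f_i$ be the $\pi$-average of $f$ on $\X_i$. Assume that, for all bounded $f$ and all $i$,
\[
\sum_i\tp\big(w\one_{\X_i}(f-f_i)^2\big)\le T_{\rm loc}\,\Dir(f),\qquad \tp(a\one_{\X_i})\ge\varepsilon\,\tp(w\one_{\X_i}).
\]
The first condition bounds the relaxation time within the regions. For $\Ropt$, the second holds with some $\varepsilon>0$ unless $w$ is an integer almost everywhere on some region. From $af_i^2\le2af^2+2w(f-f_i)^2$ we get
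\[
\tp(wf^2)\le T_{\rm loc}\Dir(f)+\frac2\varepsilon\big(\tp(af^2)+T_{\rm loc}\Dir(f)\big),
\qquad\text{so}\qquad \lp\ge\frac{\varepsilon}{6(T_{\rm loc}+M^2)}.
\]
This bound does not involve the transitions between regions. When these are slow enough that $\ls$ falls below it, the rate is exactly $\ls$. If this happens for $\Ropt$, Corollary~\ref{cor:opt} applies.

\section{Conclusion}

The convergence of the IMC is governed by a functional inequality for the instrumental kernel, weighted by the generating function of the number of replicas. For a positive reversible kernel, the only other obstructions are the tail and the periodicity of that number.

Our rates are measured per output step, and one step of $Q$ produces $\kappa$ outputs on average. Apart from Corollary~\ref{cor:drift}, they concern absolutely continuous initial laws. For unbounded replication we determine the order of the rate only, and we do not know whether the factor $32$ can be replaced by $1$.

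\appendix
\section{Postponed proofs}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Write $A=A(s)$ and $T=A/s$, so that $\delta=1/(100T)\le s/100$. Put $W=(e^{sN}-1)/s$ and $\|u\|_W^2=\mu(W|u|^2)$. Assumption \Hmom\ reads $\mu(W)\le2$. We shall use
\[
W\ge Ne^{sN/2},\qquad e^{yN}-1\le yW\quad(0\le y\le s),\qquad N^2e^{2\delta N}\le W/s.
\]
The last bound follows from the first and from $sN\le e^{0.48sN}$. Let $\Omega$ be the set of $\omega\ne0$ such that $|\theta|\le\pi$, $\sigma\le\delta$, and either $\sigma\ge0$ or $|\omega|\le s/2$. On $\Omega$,
\begin{equation}\label{eq:Hbound}
|H_\omega|\le Ne^{\delta N},\qquad |H_\omega-H_0|\le|\omega|N^2e^{\delta N}.
\end{equation}

\paragraph{Step 1: contraction for $K$.}
Let $v$ be bounded and real, and let $f=\hat v+(1-\rho)Kv$. Then $Qf=Kv$ by \eqref{eq:K}. Jensen's inequality gives $\tp(f^2)\le\kappa\|v\|^2+\tp((1-\rho)(Kv)^2)$. Hence \Hctr\ yields
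\begin{equation}\label{eq:ctrK}
s\inf_c\|Kv-c\|_W^2\le\|v\|^2-\|Kv\|^2.
\end{equation}
Since $W\ge1$, the optimal $c$ satisfies $\|c\|\le(1+s^{-1/2})\|v\|$. Thus $\|Kv\|_W\le C\|v\|$, and $e^{sN/2}K$ is bounded. By density, and by separating real and imaginary parts, \eqref{eq:ctrK} holds for all complex $v\in L^2(\mu)$.

\paragraph{Step 2: scalar estimates.}
We claim that, on $\Omega$, $\psi(\omega)\ne0$ and
\begin{equation}\label{eq:scalar}
\mu\big(|1-e^{\omega N}|^2/W\big)\le8A|\psi(\omega)|^2,\qquad |\mu(H_\omega)|\le7T|\psi(\omega)|.
\end{equation}
Suppose first that $|\omega|\le s/2$. Comparing power series gives
\[
|e^{\omega N}-1|\le|\omega|W,\qquad |e^{\omega N}-1-\omega N|\le|\omega|^2(W-N)/s.
\]
As $\mu(W-N)\le1$, we get $|\psi(\omega)|\ge|\omega|/2$. The left-hand sides in \eqref{eq:scalar} are at most $2|\omega|^2$ and $2|\omega|/s$, the latter by \eqref{eq:Hbound} and $\mu(H_0)=0$. The claim follows.

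Suppose now that $|\omega|>s/2$. Then $0\le\sigma\le\delta$ and $|\theta|\ge s/3$, so $|\psi(i\theta)|\ge1/(3T)$ and $\delta\le0.03|\psi(i\theta)|$. Since $|e^{\omega N}-e^{i\theta N}|\le\delta W$, we have $|\psi(\omega)|\ge0.94|\psi(i\theta)|$ and
\[
\mu\big(|1-e^{\omega N}|^2/W\big)^{1/2}\le\sqrt A\,|\psi(i\theta)|+\sqrt2\,\delta\le(\sqrt A+0.05)|\psi(i\theta)|.
\]
Also $|\mu(H_\omega)|\le\mu(W)\le2\le6T|\psi(i\theta)|$. This proves \eqref{eq:scalar}.

\paragraph{Step 3: the energy estimate.}
Let $\omega\in\Omega$, $v\in L^2(\mu)$, $U=Kv$ and $H=L(\omega)v$, so that $v=e^{\omega N}U+H$. Let $c$ be the average of $U$ under $W\mu$, and put
\[
X=\|U\|_W,\qquad d=\|U-c\|_W,\qquad \eta^2=\mu\big(e^{2\delta N}|H|^2/W\big),\qquad E=|\mu(H)|/|\psi(\omega)|.
\]
Expanding $\|v\|^2$ in \eqref{eq:ctrK} gives $sd^2\le2\delta X^2+2\eta X+\|H\|^2$. Therefore
\[
17Ad^2\le0.34X^2+34T\eta X+17T\|H\|^2\le\big(0.6X+29T\eta+\sqrt{17T}\,\|H\|\big)^2.
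\]
The constant $c$ is controlled by invariance. Indeed, $\mu(v)=\mu(U)$ reads
\[
c\,\psi(\omega)=\mu(H)-\mu\big((1-e^{\omega N})(U-c)\big),
\]
so $|c|\le E+\sqrt{8A}\,d$ by \eqref{eq:scalar}. Since $X^2\le2|c|^2+d^2$, we get $X\le\sqrt2E+\sqrt{17A}\,d$. Combining the two estimates,
\[
X\le2.5\big(\sqrt2E+29T\eta+\sqrt{17T}\,\|H\|\big).
\]
We have $\eta\le\|H\|$, $|\mu(H)|\le\|H\|$ and $\|v\|\le X+\|H\|$. So $L(\omega)$ is bounded below on $\Omega$, hence invertible there. For $H=H_\omega$, \eqref{eq:Hbound} and \eqref{eq:scalar} give $E\le7T$, $\eta^2\le2$ and $\|H\|^2\le2/s\le2T$. Thus
\[
\|J(\omega)H_\omega\|_{L^2(\pi)}\le X\le2.5\,(36\sqrt2+\sqrt{34})\,T\le200T=2/\delta\qquad\text{on }\Omega.
\]
By periodicity in $\theta$, this covers the whole line $\sigma=\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:drift}}\label{app:drift}

Split the instrumental chain as in \cite{Num}: each visit to $\mathsf C$ is marked with probability $\varepsilon$, and the state following a mark is drawn from $\nu$. Let $\tau\ge0$ be the first marked index. Put $Q^\circ=Q-\varepsilon\one_{\mathsf C}\otimes\nu$, $B=2b/\varepsilon$ and $\alpha=(1-\lambda)/(1+B)\le\varepsilon/2$. The function $Q^\circ(V+B)$ is at most $\lambda V+B$ outside $\mathsf C$, and at most $(1-\varepsilon/2)B$ on $\mathsf C$. Hence $Q^\circ(V+B)\le e^{-\alpha}(V+B)$, and $\mathbb P_x(\tau\ge k)\le e^{-\alpha k}V(x)$.

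Since $G_s\le G_{s_0}^{s/s_0}$ for $s\le s_0$, we can choose $s_1\in(0,1]$ with $G_{s_1}\le e^{\alpha/2}$. Then $D=\tilde N_1+\dots+\tilde N_\tau$ satisfies
\[
\EE_x[e^{s_1D}]\le V(x)/(1-e^{-\alpha/2}).
\]
After $\tau$, the pairs $(\tilde X_k,\tilde N_k)$ form i.i.d.\ tours, independent of $D$, each ending at a mark. Let $N'$ be the total number of replicas in a tour. As $\nu(V)\le b/\varepsilon$,
\[
\EE[e^{s_1N'}]\le B':=\frac{be^{\alpha/2}}{\varepsilon(1-e^{-\alpha/2})},\qquad
\mathbb P(N'=1)\ge p':=\varepsilon\,\nu(\one_{\mathsf C}\tR(\cdot,1)).
\]

Consider the IMC whose independent proposals are the tours, each repeated $N'$ times. It satisfies \Hctr. It satisfies \Hmom\ with $s=p's_1^2/B'$, because $\EE[e^{sN'}-1-sN']\le(s/s_1)^2B'\le s\EE[N']$. Lemma~\ref{lem:A} bounds its constant $A(s)$ in terms of $s_1,B',p'$. So Theorem~\ref{thm:explicit} applies to it with a computable $\delta\le s_1$. We start it from its target with counter $0$; the initial tour has no effect on later states.

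After time $n+D$, the original chain is a fixed function of this auxiliary chain: the tour and the counter determine the current state. Its law at time $t$ is therefore within $(2/\delta)\,\EE_x[e^{-\delta(t-n-D)}]$ of a law that does not depend on $(x,n)$. By invariance, this limit is $\bp$.\qed

\subsection{Proof of Lemma~\ref{lem:index}}\label{app:index}

All forms are considered on bounded real functions. If a form $q$ satisfies $q(1)<0$, then
\begin{equation}\label{eq:ind}
\ind q\le1\quad\Longleftrightarrow\quad\sup_cq(f-c)\ge0\ \text{ for all }f.
\end{equation}
Indeed, if the supremum is negative, $q$ is negative definite on the plane spanned by $1$ and $f$. Conversely, a negative plane contains some $f\ne0$ that is $q$-orthogonal to $1$, and then the supremum is $q(f)<0$. Applying \eqref{eq:ind} to
\[
q(f)=\tp(f^2/G_s)-\tp(fQf)=\Dir(f)-\tp\big((1-G_s^{-1})f^2\big),
\]
we see that \eqref{eq:PI} means $\ind q\le1$.

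For $v$ on $\X\times\NN_0$, put $\tR v(x)=\sum_{n\ge0}\tR(x,n)v(x,n)$ and
\[
\tilde q(v)=\tp\big(\tR(e^{-sn}v^2)\big)-\tp(\tR v\cdot Q\tR v).
\]
The Cauchy--Schwarz inequality gives $\tilde q(v)\ge q(\tR v)$. Conversely, $\tilde q(e^{sn}\one_{\{n\le\ell\}}f/G_s)\to q(f)$ as $\ell\to\infty$, by dominated convergence. Hence $\ind\tilde q=\ind q$.

Let $v_+$ be the restriction of $v$ to blocks, and write $v(\cdot,0)=Kv_++y$. Using \eqref{eq:K} and the symmetry of $Q$, we find
\[
\tilde q(v)=\kappa\,q_s(v_+)+\Big[\tp\big((1-\rho)y^2\big)-\tp\big((1-\rho)y\cdot Q((1-\rho)y)\big)\Big].
\]
The bracket is nonnegative and vanishes for $y=0$. So $\ind\tilde q=\ind q_s$, which proves the equivalence.

Finally, let $Q$ be positive. By \eqref{eq:ind}, the inequality in \Hctr\ means that $q'(f)=\tp(f^2)-\tp(G_s(Qf)^2)$ has index at most one. For $F=(G_s\wedge\ell)Qf$, positivity applied to $F-f$ gives $\tp(FQF)\ge2\tp(FQf)-\tp(f^2)$. Hence
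\[
q(F)\le\tp(f^2)-\tp\big((G_s\wedge\ell)(Qf)^2\big)\xrightarrow[\ell\to\infty]{}q'(f),
\]
and $\ind q'\le\ind q$.\qed

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Choose $r$ with $32s<r<r(P)$, and put $c=\log(1+C)$ with $C$ as in \eqref{eq:nec}. Write $\one_j=\one_{\{N=j\}}$. For $i\le j$, the kernel $T=\one_jK\one_iK\one_j$ is sub-Markovian, self-adjoint and positive semidefinite.

Let $\mathsf F\subset\{N=j\}$ have measure $p=e^{-\ell}>0$, so that $\ell\ge rj-c$. Put $\tau=\langle T\one_{\mathsf F},\one_{\mathsf F}\rangle/p\le1$. For $m\ge1$, Jensen's inequality for the spectral measure of $T$ gives
\[
p\,\tau^m\le\langle T^m\one_{\mathsf F},\one_{\mathsf F}\rangle\le b_{mi+(m-1)j}(\one_{\mathsf F})\le p^2+Ce^{-r(m-1)j}.
\]
With $m=1+\lceil2\ell/(rj)\rceil$, we get $\tau^m\le e^{c-\ell}$. If $rj\ge2c$, it follows that
\[
-\log\tau\ge\frac{\ell-c}{2+2\ell/(rj)}\ge\frac{rj-2c}4,
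\]
because the middle expression increases with $\ell$. Thus $\tau\le\tau_j:=e^{c/2-rj/4}$, a bound which is trivial if $rj<2c$.

We pass from sets to functions by Cheeger's level-set argument (see \cite{LS}). Let $f\ge0$ be supported in $\{N=j\}$, and integrate against $\mu(\dd z)T(z,\dd z')$. Then
\[
\iint\big(f(z)\wedge f(z')\big)^2=\int_0^\infty\langle T\one_{\{f^2>u\}},\one_{\{f^2>u\}}\rangle\,\dd u\le\tau_j\|f\|^2,
\]
and $\iint(f(z)\vee f(z'))^2\le2\|f\|^2$. By the Cauchy--Schwarz inequality, $\|T\|\le(2\tau_j)^{1/2}$. So
\[
\|\one_iK\one_j\|=\|\one_jK\one_i\|=\|T\|^{1/2}\le Ce^{-rj/16}.
\]
Since $2s<r/16$, the series $\sum_{i,j}e^{s(i+j)}\|\one_iK\one_j\|$ converges.\qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Fix $0<s_1<s_0$. The operator $e^{s_0N}K$ is bounded, so $L(\omega)$ is holomorphic for $\sigma<s_0$.

\paragraph{Step 1: invertibility just above the real axis.}
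Let $0\le\sigma\le s_1$, $U=Kv$ and $H=L(\omega)v$. Splitting according to whether $N\le n$,
\[
\|v\|\le e^{s_1n}\|U\|+e^{-(s_0-s_1)n}\|e^{s_0N}K\|\,\|v\|+\|H\|.
\]
For $n$ large this gives
\begin{equation}\label{eq:vUH}
\|v\|\le C(\|U\|+\|H\|).
\end{equation}
Since $\langle Kv,v\rangle$ is real,
\begin{equation}\label{eq:im}
\im\langle U,H\rangle=\mu\big(e^{\sigma N}\sin(\theta N)|U|^2\big).
\end{equation}
For $\theta>0$ we have $e^{\sigma N}\sin(\theta N)\ge\theta-\theta^3N^3e^{\sigma N}/6$, so \eqref{eq:im} is at least $\theta\|U\|^2-C\theta^3\|v\|^2$. By \eqref{eq:vUH}, there is $\theta_0\in(0,\pi)$ such that
\begin{equation}\label{eq:pick}
\im\langle U,H\rangle+\theta\|H\|^2\ge\tfrac12\theta\|U\|^2,\qquad0<\theta\le\theta_0.
\end{equation}
Together, \eqref{eq:vUH} and \eqref{eq:pick} show that $L(\omega)$ is bounded below for $0\le\sigma\le s_1$ and $0<\theta\le\theta_0$. By the continuity principle it is invertible there.

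\paragraph{Step 2: invertibility on $(0,s_1)$.}
Let $H$ be bounded and real, and put $m(\omega)=\langle J(\omega)H,H\rangle+\omega\|H\|^2$. For $\sigma<0$, the Neumann series gives
\[
\langle J(\omega)H,H\rangle=\sum_{t\ge0}b_t(H)e^{\omega t}=\frac{\mu(H)^2}{1-e^\omega}+\sum_{t\ge0}\big(b_t(H)-\mu(H)^2\big)e^{\omega t}.
\]
By \eqref{eq:nec}, this extends $m$ holomorphically to $\{\sigma<s_0\}\setminus2\pi i\mathbb Z$, with real values on the real axis. By the identity theorem, the extension agrees with $m$ in the region of Step 1. There, $\im m\ge0$ by \eqref{eq:pick}.

We now use Rogosinski's coefficient bound for typically real functions \cite{Rog}, whose proof is short. Fix $s\in(0,s_1)$ and $0<R<\min(s,s_1-s,\theta_0)$. Write $m(s+R\zeta)=\sum_kc_k\zeta^k$ with real $c_k$. For $k\ge1$,
\[
c_k=\frac2\pi\int_0^\pi\im m(s+Re^{i\varphi})\sin(k\varphi)\,\dd\varphi.
\]
Since $|\sin k\varphi|\le k\sin\varphi$, we have $|c_k|\le kc_1$. Consequently $\im m(s+iR/4)\ge c_1(\frac14-\sum_{k\ge3}k4^{-k})\ge c_1/6$, and $|m(s+R\zeta)-c_0|\le4c_1/9$ for $|\zeta|\le1/4$. It follows that
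\[
|m(s+i\theta)|\le7\,|m(s+iR/4)|\le C\|H\|^2,\qquad0<\theta\le R/4.
\]
The constant does not depend on $H$, because $J(s+iR/4)$ is a bounded operator.

The bilinear form $\mu(H'J(\omega)H)$ is symmetric for $\sigma<0$, and hence by analytic continuation. Polarization and density give $\|J(s+i\theta)\|\le C$. By \eqref{eq:vUH}, $\|v\|\le C\|L(s+i\theta)v\|$ uniformly as $\theta\downarrow0$. So $L(s)$ is bounded below, and therefore invertible.

\paragraph{Step 3: $K$ has a spectral gap.}
On $(0,s_1)$, $J(s)$ is self-adjoint and $J'(s)=J(s)Ne^{sN}J(s)\ge0$. Hence $J(s)\le CI$ for $0<s\le s_1/2$, that is, $\langle Kv,L(s)v\rangle\le C\|L(s)v\|^2$. Letting $s\downarrow0$ gives $K(I-K)\le C(I-K)^2$. The spectrum of $K$ thus lies in $[-1,C/(1+C)]\cup\{1\}$. The eigenvalue $1$ is simple by Lemma~\ref{lem:nec}.

\paragraph{Step 4: computing the index.}
The self-adjoint operators $K_s=e^{sN/2}Ke^{sN/2}$ are norm-continuous on $[0,s_1]$. We claim that $1$ is not in the spectrum of $K_s$ for $0<s<s_1$. Otherwise there are unit vectors $\varphi_k$ with $(I-K_s)\varphi_k\to0$. The operator $B=e^{sN}Ke^{sN/2}$ is bounded, and $v_k=B\varphi_k$ satisfies
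\[
\|v_k\|\ge\|K_s\varphi_k\|\to1,\qquad L(s)v_k=B(I-K_s)\varphi_k\to0.
\]
This contradicts Step 2.

The rank of the spectral projection of $K_s$ on $(1,\infty)$ is therefore constant on $(0,s_1)$. By Step 3 it is at most one for small $s$. This rank equals $\ind q_s$, since $q_s(e^{sN/2}\varphi)=\langle(I-K_s)\varphi,\varphi\rangle$ on the dense space of functions supported where $N$ is bounded. Also $\tp(G_s)<\infty$ by \eqref{eq:nec}. Lemma~\ref{lem:index} gives \eqref{eq:PI} for all $s<s_1$, and we let $s_1\uparrow s_0$.\qed

\subsection{The lower bound in Theorem~\ref{thm:exact}(iii)}\label{app:lower}

Fix $0<\delta<\ls\wedge\lp$. We check the assumptions of Lemma~\ref{lem:renewal}. Taking $f=1$ shows that $\lp\le1/(2M^2)$, so $\delta\le1/M$. Let $0\le\sigma\le\delta$, $U=Kv$ and $H=L(\omega)v$. Since $\|v\|\le e\|U\|+\|H\|$, an estimate $\|U\|\le C\|H\|$ shows that $L(\omega)$ is bounded below. By conjugation we may assume $\theta\ge0$.

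\paragraph{Low frequencies: $0<\theta<\pi/M$.}
Here $\sin(\theta N)$ is bounded away from $0$, and \eqref{eq:im} gives $\|U\|\le C\|H\|$.

\paragraph{The real axis: $\theta=0$.}
Choose $s\in(\delta,\ls)$. There is $c>0$ such that $e^{-\sigma N}\ge e^{-sN}+c$ for all $\sigma\in[0,\delta]$. By Lemma~\ref{lem:index}, the spectrum of $D_\sigma=e^{-\sigma N}-K$ in $(-\infty,c)$ consists of at most one simple eigenvalue. For $\sigma>0$ this eigenvalue is negative, as $\langle D_\sigma1,1\rangle<0$. So $L(\sigma)=e^{\sigma N}D_\sigma$ is invertible. For $\sigma=0$ the eigenvalue is $0$, with constant eigenfunction. Denoting by $v_0$ the $\mu$-average of $v$, we obtain
\begin{equation}\label{eq:gapK}
\|v-v_0\|\le c^{-1}\|(I-K)v\|.
\end{equation}

\paragraph{High frequencies: $\pi/M\le\theta\le\pi$.}
Isolate a mass $a(x)$ on two consecutive values of $n$ in $G_\omega(x)$. Since $1+e^\sigma-|1+e^\omega|\ge2-2\cos(\theta/2)\ge M^{-2}$, we get
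\[
|G_\omega|\le G_\sigma-aM^{-2}\le\Gamma:=1+2\sigma w-aM^{-2},\qquad\Gamma\ge\tfrac12.
\]
By density we may take $v$ bounded. Equation \eqref{eq:K} reads $U=Q(G_\omega U+\hat H)$. So $F=\Gamma|U|+|\hat H|$ satisfies $|U|\le QF$, and
\[
\Dir(F)\le\tp\big(F(F-|U|)\big)=\tp\big((1-\Gamma^{-1})F^2\big)+\tp\big(F|\hat H|/\Gamma\big)\le\tp\big((\Gamma-1)F^2\big)+2\tp(F|\hat H|).
\]
By the definition of $\lp$,
\[
(\lp-\sigma)\,\tp(wF^2)\le\tp(F|\hat H|)\le\kappa\|F\|\,\|H\|.
\]
As $\kappa\|F\|^2\le\tp(wF^2)$, we conclude that $\|U\|\le2\|F\|\le2\|H\|/(\lp-\sigma)$.

\paragraph{The point $\omega=0$.}
The operator $L(\omega)$ is now invertible for small $\omega\ne0$. Let $v=L(\omega)^{-1}H_\omega$, so that
\[
(I-K)v=(e^{\omega N}-1)Kv+H_\omega.
\]
By \eqref{eq:gapK}, $\|v-v_0\|\le C(|\omega|\,\|v\|+1)$. Integrating the same equation against $\mu$ gives
\[
v_0\,\psi(\omega)=\mu(H_\omega)-\mu\big((1-e^{\omega N})K(v-v_0)\big).
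\]
Since $\psi(\omega)\sim-\omega$ and $\mu(H_\omega)=O(|\omega|)$, we get $|v_0|\le C(1+\|v-v_0\|)$. These two bounds show that $\|v\|$ stays bounded as $\omega\to0$, and so does $\|Kv\|_{L^2(\pi)}$.

On the line $\sigma=\delta$, $\|L(\omega)^{-1}\|$ is bounded by continuity and periodicity, and $|H_\omega|\le eM$ for all test functions. Lemma~\ref{lem:renewal} gives $r(P)\ge\delta$.\qed

\end{document}
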